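\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dist}{dist}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}

\title{Distribution-Free Oracle Inequalities for Heuristic Parameter Choice Rules with Independent Symmetric Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We analyse the quasi-optimality rule and the modified heuristic discrepancy and Hanke-Raus rules for Tikhonov regularisation when the noise is weakly bounded and composed of independent symmetric errors. The errors need not have moments or a common distribution, and the realised noise may violate the usual noise condition. We show that it suffices to check this condition for combinations of $m$ elementary errors, with a constant growing at most exponentially in $m$. For pointwise errors, we do so for finitely smoothing operators on a cube and for a class of periodic problems which includes exponentially ill-posed ones. Under the usual regularity condition on the solution, the error is then at most a random multiple of the best error bound. Uniformly in the noise distribution, this multiple has a stretched exponential tail in the first case and a polynomial tail in the second. For the quasi-optimality rule, examples show that neither type of tail can be improved and that no uniform bound holds for periodic deconvolution with super-exponentially decaying singular values.
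\end{abstract}

\section{Introduction}
Let $T:X\to Y$ be a compact, injective linear operator with dense range between infinite-dimensional real Hilbert spaces, scaled so that $\|T\|=1$. We wish to recover the solution $x^\dagger\neq0$ of
\[
Tx=y
\]
from data $y^\delta=y+e$. The noise $e$ need not belong to $Y$. It is only assumed to be \emph{weakly bounded} (cf.~\cite{ELN}), that is, $\eta:=\|(TT^\ast)^pe\|<\infty$ for some $p\in[0,\frac12]$. The Tikhonov approximations with noisy and with exact data are
\[
x^\delta_\alpha:=(T^\ast T+\alpha I)^{-1}T^\ast y^\delta,\qquad x_\alpha:=(T^\ast T+\alpha I)^{-1}T^\ast y .
\]
A \emph{heuristic rule} uses no information about $e$ and selects
\[
\alpha_\ast\in\argmin_{\alpha\in(0,1]}\psi(\alpha,y^\delta)
\]
for some functional $\psi$.

By the Bakushinskii veto \cite{Bak}, such a rule cannot converge for all noise. The convergence theory of \cite{KN,Kin} therefore requires $e$ to satisfy a \emph{noise condition} of Muckenhoupt type. Kindermann and Raik \cite{KR} extended this theory to weakly bounded noise, for the quasi-optimality rule and for modified versions of the two rules of \cite{HR}. With an additional \emph{regularity condition} on $x^\dagger$, all three rules are of optimal order.

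The noise condition refers to the singular vectors of $T$, whereas measurement errors arise at points in space or time. This leaves open whether the rules work for such errors. Kindermann, Pereverzyev Jr.\ and Pilipenko \cite{KPP} verified the condition almost surely for polynomially decaying singular values, if the coefficients of $e$ in the singular basis are independent, have power-law variances and, after normalisation, have bounded moments of all orders. They also showed that it fails for Gaussian noise if the singular values decay exponentially, so that the theory is silent in that case. For spectral cut-off, Bauer and Rei\ss{} \cite{BR} proved an oracle inequality with Gaussian noise and a Gaussian solution, and they left Tikhonov regularisation as an open topic. Also for spectral cut-off, Jahn \cite{Jahn} proved convergence of a discretised heuristic discrepancy rule under white noise of finite variance, and an oracle inequality for Gaussian noise when the singular values and the solution follow power laws.

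In this paper we prove oracle inequalities for the three rules of \cite{KR} whose constants do not depend on the distribution of the noise. For instance, let $Y$ be $L^2$ over a cube or torus of dimension $d$, and let
\begin{equation}\label{point}
e=\sum_{j=1}^n\zeta_j\delta_{t_j},
\end{equation}
with arbitrary points $t_j$ and arbitrary independent symmetric random variables $\zeta_j$. Limits of such sums, such as Gaussian or Cauchy white noise, are also allowed. If $x^\dagger$ satisfies the regularity condition, then the quasi-optimality rule obeys
\[
\PP\Big(\|x^\delta_{\alpha_\ast}-x^\dagger\|>t\inf_{\alpha\in(0,1]}\big(\|x_\alpha-x^\dagger\|+\|x^\delta_\alpha-x_\alpha\|\big)\Big)\le
\begin{cases}C\exp(-t^{c})&\text{in case (a)},\\ Ct^{-c}&\text{in case (b)}.\end{cases}
\]
In case (a), $T$ is smoothing of finite order $a>d/2$ (Theorem~\ref{thmild}). Case (b) is a class of periodic problems which includes exponentially ill-posed ones (Theorem~\ref{thsevere}). The constants depend only on $T$ and $x^\dagger$. Both forms of the bound are sharp up to the value of the exponent, and the result is false for the backward heat equation (Theorem~\ref{thlower}). We also treat finitely many samples (Theorem~\ref{thsample}) and the exponentially ill-posed Gaussian model of \cite{KPP} (Corollary~\ref{corKPP}).

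The upper bounds rest on a principle which holds for any operator (Theorem~\ref{thmain}): the noise condition only needs to be checked for \emph{sparse} noise. That random signs can transfer information from sparse vectors to general ones is familiar from dimension reduction \cite{KW}. Our argument uses the volume sampling bound of \cite{DRVW} and the Hanson-Wright inequality \cite{RV}.

We write $\{F_\lambda\}$ and $\{E_\lambda\}$ for the spectral families of $TT^\ast$ and $T^\ast T$, so that $F_\alpha$ projects onto the eigenvalues $\lambda\le\alpha$. The positive constants $c$ and $C$ may change from line to line.

Section~\ref{sec:two} contains the general principle. In Section~\ref{sec:three}, we apply it to pointwise errors and prove the lower bounds.

\section{Heuristic Rules with Random Noise}\label{sec:two}
We consider functionals of the form
\[
\psi^2(\alpha,y^\delta)=\int\Big(\frac{\alpha}{\lambda+\alpha}\Big)^{\kappa}\frac{\lambda^\nu}{(\lambda+\alpha)^{\nu+1}}\dd\|F_\lambda y^\delta\|^2,\qquad 0\le\nu\le1,\quad 0<\kappa\le2 .
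\]
This covers the following rules of \cite{KR}:
\begin{itemize}
\item the quasi-optimality rule, $\psi=\alpha\|\frac{\mathrm{d}}{\mathrm{d}\alpha}x^\delta_\alpha\|$, with $(\nu,\kappa)=(1,2)$;
\item the modified heuristic discrepancy rule, with $(\nu,\kappa)=(2q,1-2q)$ and $0\le q<\frac12$;
\item the modified Hanke-Raus rule, with $(\nu,\kappa)=(2q,2-2q)$ and $0\le q\le\frac12$.
\end{itemize}
The noise is taken from the completion $Z$ of $Y$ in the norm $\|(TT^\ast)^{\nu/2}\cdot\|$. We define
\[
U^2(\alpha,e):=\int\frac{\lambda^\nu}{(\lambda+\alpha)^{\nu+1}}\dd\|F_\lambda e\|^2,\qquad
B^2(\alpha):=\int\Big(\frac{\alpha}{\lambda+\alpha}\Big)^{\kappa}\dd\|E_\lambda x^\dagger\|^2 .
\]
For fixed $\alpha$, both $U(\alpha,\cdot)$ and $\psi(\alpha,\cdot)$ are equivalent Hilbert norms on $Z$. As functions of $\alpha$, all these quantities are continuous, $U$ decreases, and $B$ increases from $B(0+)=0$. Comparing integrands gives
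\begin{equation}\label{basic}
\max\{\|x^\delta_\alpha-x_\alpha\|,\psi(\alpha,e)\}\le U(\alpha,e),\qquad
\max\{\|x_\alpha-x^\dagger\|,\psi(\alpha,y)\}\le B(\alpha).
\end{equation}
Our benchmark is the best error bound for the realised noise,
\[
r(e):=\inf_{\alpha\in(0,1]}\big(B(\alpha)+U(\alpha,e)\big).
\]
For the quasi-optimality rule, $B$ and $U$ are exactly the approximation error and the data error. In general, if $2p\le\nu$, $\eta\le1$ and
\begin{equation}\label{source}
x^\dagger=(T^\ast T)^\mu\omega,\qquad 0<\mu\le\kappa/2,
\end{equation}
then $B(\alpha)\le\|\omega\|\alpha^\mu$ and $U(\alpha,e)\le\eta\alpha^{-p-1/2}$. Hence $r(e)\le C\eta^{\frac{2\mu}{2\mu+2p+1}}$, which is the optimal order.

We use the regularity condition in the form
\begin{equation}\label{reg}
B(\alpha)\le C_\dagger\,\psi(\alpha,y)\qquad\text{for all }\alpha\in(0,1].
\end{equation}
It holds if $\int_0^\alpha\mathrm{d}\|E_\lambda x^\dagger\|^2\le C\alpha^2\int_\alpha^\infty\lambda^{-2}\dd\|E_\lambda x^\dagger\|^2$ for small $\alpha$, which is the condition in \cite{KN,KR}. To see this, split the integral for $B^2$ at $\lambda=\alpha$. We write the noise condition as
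\begin{equation}\label{noise}
U(\alpha,e)\le K\,U(\alpha,F_\alpha e)\qquad\text{for all }\alpha\in(0,1].
\end{equation}
Up to the value of the constant, this is the condition $e\in\mathcal{N}_\nu$ of \cite{KR}, namely
$\alpha^{\nu+1}\int_\alpha^\infty\lambda^{-1}\dd\|F_\lambda e\|^2\le C\int_0^\alpha\lambda^\nu\dd\|F_\lambda e\|^2$.

\begin{lemma}\label{lemdet}
Let $e\in Z$. If $\alpha\le\alpha'\le2\alpha$, then
\begin{equation}\label{doubling}
U(\alpha,e)\le2U(\alpha',e),\qquad\psi(\alpha',e)\le2\psi(\alpha,e).
\end{equation}
If $e$ satisfies \eqref{noise}, then for $0<\alpha\le\beta\le1$,
\begin{equation}\label{growth}
U(\alpha,e)\le2K\psi(\alpha,e),\qquad U(\beta,e)\le(\alpha/\beta)^{1/(4K^2)}\,U(\alpha,e).
\end{equation}
\end{lemma}
\begin{proof}
The estimates \eqref{doubling} follow by comparing integrands. Since $\alpha/(\lambda+\alpha)\ge\frac12$ for $\lambda\le\alpha$, we have $\psi(\alpha,e)\ge\frac12U(\alpha,F_\alpha e)$ and
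\[
-\alpha\frac{\mathrm{d}}{\mathrm{d}\alpha}U^2(\alpha,e)\ge\frac12U^2(\alpha,F_\alpha e)\ge\frac{U^2(\alpha,e)}{2K^2}.
\]
Integrating the last inequality completes the proof.
\end{proof}

\paragraph{The noise model} Let $\DD\subset Z$ be a set of \emph{elementary errors}, such as the point masses. Let $K_m\in[1,\infty]$ be the smallest constant for which \eqref{noise} holds for all linear combinations of at most $m$ elements of $\DD$. We fix $L_0\ge2$ and consider sums
\begin{equation}\label{sum}
e=\sum_{j=1}^n\xi_jv_j,
\end{equation}
where the $\xi_j$ are independent and satisfy
\[
\EE\xi_j=0,\qquad\EE\xi_j^2=1,\qquad\EE\exp(\xi_j^2/L_0^2)\le2 .
\]
Each $v_j$ is a scalar multiple of an element of $\DD$. The family $(v_j)$ may be random, provided that it is independent of $(\xi_j)$. A \emph{$\DD$-noise} is any limit in distribution, in $Z$, of such sums.

In particular, $\sum_j\zeta_jd_j$ is a $\DD$-noise for all $d_j\in\DD$ and \emph{all} independent symmetric $\zeta_j$: take random signs $\xi_j$ and $v_j=|\zeta_j|d_j$. The model also admits non-symmetric subgaussian errors with arbitrary variances.

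\subsection{The Comparison of Norms}
We need the following form of the Hanson-Wright inequality \cite[Theorem~2.1]{RV}. There is a constant $c_0>0$, depending only on $L_0$, such that for every matrix $H$ and all $t>0$,
\begin{equation}\label{HW}
\PP\big(\big|\|H\xi\|-\|H\|_{\mathrm{HS}}\big|>t\big)\le2\exp\big(-4c_0t^2/\|H\|^2\big).
\end{equation}

\begin{lemma}\label{lemcomp}
Let $e$ be given by \eqref{sum} with deterministic $v_j$, and let $m\ge1$. Let $|\cdot|$ and $|\cdot|'$ be Hilbert norms such that $|v|'\le K|v|$ whenever $v$ is a combination of at most $m$ of the $v_j$. Let $g_1\ge g_2\ge\dots$ be the eigenvalues of the Gram matrix $G$ of the $v_j$ with respect to $|\cdot|$, and put $\tau^2:=\sum_{i\ge m}g_i$.

Then there is a $|\cdot|$-orthogonal projection $P$ onto the span of at most $m-1$ of the $v_j$ such that, with probability at least $1-4\exp(-c_0m)$,
\[
|e|\ge\tau/2,\qquad|e-Pe|'\le2mK\tau,\qquad|e|'\le5mK|e| .
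\]
\end{lemma}
\begin{proof}
If $\tau=0$, the $v_j$ span a space of dimension less than $m$, and we project onto it. So let $\tau>0$.

We choose $P$ by volume sampling, as in \cite{DRVW}. For an index set $S$, let $G_S$ be the corresponding principal submatrix and $W_S$ the span of $\{v_j:j\in S\}$. Let $\mathsf{s}_k=\sum_{|S|=k}\det G_S$, which is the $k$th elementary symmetric polynomial in the $g_i$. For $j\notin S$, we have $\det G_{S\cup\{j\}}=\det G_S\dist^2(v_j,W_S)$. Therefore,
\[
\sum_{|S|=m-1}\det G_S\sum_j\dist^2(v_j,W_S)=m\,\mathsf{s}_m\le m\tau^2\,\mathsf{s}_{m-1},
\]
where the inequality holds because the largest index in each monomial of $\mathsf{s}_m$ is at least $m$. Hence, for some $S$ with $|S|=m-1$, the projection $P$ onto $W_S$ satisfies $\sum_j|v_j-Pv_j|^2\le m\tau^2$.

Each $v_j-Pv_j$ is a combination of at most $m$ of the vectors, so
\[
\sum_j\big(|v_j-Pv_j|'\big)^2\le mK^2\tau^2 .
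\]
We apply \eqref{HW}, with $t=\sqrt m\|H\|_{\mathrm{HS}}$, to the matrix $H$ whose columns are these vectors in a $|\cdot|'$-orthonormal basis. This gives the second estimate outside an event of probability $2\exp(-c_0m)$.

Next, let $\tilde G$ arise from $G$ by replacing each eigenvalue $g_i$ with $\min\{g_i,g_m\}$, and put $H=\tilde G^{1/2}$. Then $|e|\ge\|H\xi\|$, $\|H\|^2=g_m$ and $\|H\|_{\mathrm{HS}}^2\ge\max\{\tau^2,mg_m\}$. Now \eqref{HW} with $t=\frac12\|H\|_{\mathrm{HS}}$ gives the first estimate outside an event of probability $2\exp(-c_0m)$.

When both estimates hold, $|e|'\le K|Pe|+2mK\tau\le K|e|+4mK|e|\le5mK|e|$.
\end{proof}

The assumption on sparse vectors cannot be avoided here, since any given combination of $m$ vectors is a value of a random sign sum which is taken with probability at least $2^{-m}$.

\subsection{The Oracle Inequality}
Lemma~\ref{lemcomp} yields $U(\alpha,e)\le10mK_m\psi(\alpha,e)$ with high probability for each single $\alpha$. This cannot be made uniform in $\alpha$, because a $\DD$-noise may violate \eqref{noise} almost surely. It turns out that the violations are harmless, as they occur at parameters where $\psi$ is too large to be minimal.

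\begin{proposition}\label{proplevel}
Suppose that $K_m\le A^m$ for all $m\ge1$. There are constants $c$ and $C$, depending only on $A$ and $L_0$, such that for every $\DD$-noise $e$ and every integer $M\ge1$,
\[
\PP\big(\exists\,\alpha\in(0,1]:\ \psi(\alpha,e)<4r(e)\ \text{ and }\ U(\alpha,e)>160MK_M\,r(e)\big)\le C\exp(-cM).
\]
\end{proposition}
\begin{proof}
We first treat a sum \eqref{sum}. By conditioning, we may take the $v_j$ to be deterministic. We may also assume that $A\ge2$ is an integer. Fix an integer $D$ with $2A^2\exp(-c_0D)\le\exp(-1)$, and put
\[
m:=\lfloor M/D\rfloor,\qquad\ell_k:=(2A^2)^k,\qquad r:=r(e).
\]
By enlarging $C$, we may assume that $m\ge1$ is so large that
\begin{equation}\label{large}
600Dk^2A^{Dk}\,2^{-2^{k-2}}<\tfrac14\qquad\text{for all }k\ge m .
\end{equation}
If the $v_j$ span a space of dimension less than $m$, then $U(\alpha,e)\le2K_m\psi(\alpha,e)$ for all $\alpha$, and there is nothing to prove. We exclude this case.

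\emph{Step 1: a deterministic reference parameter.} Let $\tau(\alpha)$ be the number $\tau$ of Lemma~\ref{lemcomp} for the norm $U(\alpha,\cdot)$. It is positive, continuous and nonincreasing in $\alpha$. If $\tau(1)>B(1)$, put $\beta=1$. Otherwise, choose $\beta\in(0,1]$ with $\tau(\beta)=B(\beta)$. Lemma~\ref{lemcomp}, with both norms equal to $U(\beta,\cdot)$, shows that with probability at least $1-4\exp(-c_0m)$,
\[
U(\beta,e)\ge\tau(\beta)/2,\qquad U(\beta,e-Pe)\le2m\tau(\beta).
\]
We work on this event. For $\alpha\le\beta$ we have $U(\alpha,e)\ge\tau(\beta)/2$, and for $\beta<\alpha\le1$ we have $B(\alpha)\ge\tau(\beta)$. Thus $r\ge\tau(\beta)/2$. Since also $B(\beta)\le\tau(\beta)$, we obtain
\begin{equation}\label{anchor}
0<r\le3U(\beta,e),\qquad U(\beta,e-Pe)\le4mr .
\end{equation}

\emph{Step 2: the case $\alpha\ge\beta$.} Suppose that $\psi(\alpha,e)<4r$. By \eqref{anchor}, both $\psi(\alpha,e-Pe)$ and $U(\alpha,e-Pe)$ are at most $4mr$. The vector $Pe$ satisfies \eqref{noise} with constant $K_m$. Hence, by \eqref{growth},
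\[
U(\alpha,e)\le2K_m\psi(\alpha,Pe)+4mr\le2K_m(4r+4mr)+4mr\le20mK_m\,r .
\]

\emph{Step 3: the case $\alpha<\beta$.} Let $k\ge m$. We apply Lemma~\ref{lemcomp} to the second inequality in \eqref{growth} with sparsity $k$, and to the first one with sparsity $Dk$. Since $\ell_k/(4K_k^2)\ge2^{k-2}$, the estimates
\begin{align}
U(\beta,e)&\le5k\,2^{-2^{k-2}}\,U(2^{-\ell_k}\beta,e),\label{Gk}\\
U(2^{-j}\beta,e)&\le10DkK_{Dk}\,\psi(2^{-j}\beta,e),\qquad j=0,\dots,\ell_{k+1}-1,\label{Hk}
\end{align}
hold outside an event of probability
\[
4\exp(-c_0k)+4\ell_{k+1}\exp(-c_0Dk)\le4\exp(-c_0k)+8A^2\exp(-k).
\]
The sum of these bounds over $k\ge m$ is at most $C\exp(-cM)$. We may therefore assume \eqref{Gk} and \eqref{Hk} for all $k\ge m$. By \eqref{doubling}, the latter extends to
\begin{equation}\label{Hk2}
U(\alpha,e)\le40DkK_{Dk}\,\psi(\alpha,e),\qquad 2^{-\ell_{k+1}}\beta\le\alpha\le\beta .
\end{equation}
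If $2^{-\ell_{k+1}}\beta\le\alpha\le2^{-\ell_k}\beta$ for some $k\ge m$, then \eqref{anchor}, \eqref{Gk} and \eqref{Hk2} give
\[
r\le15k\,2^{-2^{k-2}}U(\alpha,e)\le600Dk^2A^{Dk}\,2^{-2^{k-2}}\psi(\alpha,e),
\]
so that $\psi(\alpha,e)>4r$ by \eqref{large}. Consequently, $\psi(\alpha,e)<4r$ forces $\alpha>2^{-\ell_m}\beta$. Then \eqref{Hk2} with $k=m$ yields $U(\alpha,e)\le160MK_Mr$. This proves the claim for finite sums.

\emph{Step 4: limits.} The function $r_s(e):=\min_{\alpha\in[s,1]}(B(\alpha)+U(\alpha,e))$ is Lipschitz continuous on $Z$, and $r\le r_s\le r+B(s)$. Letting $s\to0$ shows that $r$ is continuous on $Z$. The event in the proposition is thus given by an open subset of $Z$. By the portmanteau theorem, the bound passes to limits in distribution.
\end{proof}

We now measure the data error at the selected parameter by
\[
\Gamma:=\sup\big\{U(\alpha_\ast,e)/r(e):\ \alpha_\ast\text{ minimises }\psi(\cdot,y^\delta)\big\}.
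\]
If $e=0$, the infimum of $\psi$ is approached as $\alpha\to0$, and we put $x^\delta_{\alpha_\ast}:=x^\dagger$ and $\Gamma:=0$.

\begin{theorem}\label{thmain}
Suppose that $K_m\le A^m$ for all $m\ge1$, and let $e$ be a $\DD$-noise. Then $\alpha_\ast$ exists almost surely on $\{e\ne0\}$, and
\begin{equation}\label{tail}
\PP(\Gamma>160MK_M)\le C\exp(-cM)\qquad\text{for all integers }M\ge1,
\end{equation}
where $c$ and $C$ depend only on $A$ and $L_0$. If the regularity condition \eqref{reg} holds, then
\begin{equation}\label{oracle}
\|x^\delta_{\alpha_\ast}-x^\dagger\|\le(\Gamma+2C_\dagger)\,r(e).
\end{equation}
Without \eqref{reg}, we still have $x^\delta_{\alpha_\ast}\to x^\dagger$ in probability along every sequence of $\DD$-noises which tends to zero in probability in $Z$. Under \eqref{source}, the error is at most $\Gamma r(e)+C'r(e)^{2\mu/\kappa}$, with $C'$ independent of the noise.
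\end{theorem}
\begin{proof}
Write $r=r(e)$. By monotonicity, $\min\{B(\alpha),U(\alpha,e)\}\le r$ for every $\alpha$. From \eqref{basic} and the triangle inequality, we get
\begin{equation}\label{split}
\inf_\alpha\psi(\alpha,y^\delta)\le r,\qquad\max\{\psi(\alpha,y),\psi(\alpha,e)\}\le\psi(\alpha,y^\delta)+r .
\end{equation}

We begin with existence. By \eqref{growth} and Lemma~\ref{lemcomp},
\[
\PP\big(U(1,e)>5m\,\alpha^{1/(4K_m^2)}U(\alpha,e)\big)\le4\exp(-c_0m)
\]
for finite sums, and hence for their limits, since the event is open. Letting $\alpha\to0$ and then $m\to\infty$ shows that $U(0+,e)=\infty$ almost surely on $\{e\ne0\}$. There we have $r\ge U(1,e)>0$. By \eqref{split} and Proposition~\ref{proplevel}, $U(\cdot,e)$ is almost surely bounded on the nonempty set $\{\alpha:\psi(\alpha,y^\delta)\le2r\}$. This set is therefore compact and contains a minimiser.

For every minimiser, \eqref{split} gives $\psi(\alpha_\ast,e)\le2r$ and $\psi(\alpha_\ast,y)\le2r$. The first bound and Proposition~\ref{proplevel} imply \eqref{tail}. The remainder follows the deterministic argument of \cite{KN,KR}. We have
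\[
\|x^\delta_{\alpha_\ast}-x^\dagger\|\le\Gamma r+B(\alpha_\ast),
\]
and $B(\alpha_\ast)\le2C_\dagger r$ under \eqref{reg}. In any case, $x^\dagger\ne0$ implies $\psi(\alpha,y)\ge c\alpha^{\kappa/2}$, so that $\alpha_\ast\le Cr^{2/\kappa}$. This gives the bound under \eqref{source}. It also gives convergence, since $r(e)\to0$ as $e\to0$ in $Z$ and $\Gamma$ is uniformly bounded in probability.
\end{proof}

Inserting $r(e)\le C\eta^{\frac{2\mu}{2\mu+2p+1}}$, we recover the rates of \cite{KR} for these rules in probability, with no noise condition on $e$ itself.

\section{Pointwise Errors}\label{sec:three}
Let $Y=L^2(\Omega)$, where $\Omega$ is the cube $(0,1)^d$ or the torus $\mathbb{T}^d=\mathbb{R}^d/\mathbb{Z}^d$. If $t\mapsto\delta_t$ is uniformly continuous from $\Omega$ to $Z$, we call a $\DD$-noise with $\DD=\{\delta_t:t\in\Omega\}$ a \emph{point noise}. Examples are:
\begin{itemize}
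\item the sums \eqref{point};
\item Gaussian white noise $W$ with any finite intensity measure, which is the mean-square limit of the sums $\sum_QW(Q)\delta_{t_Q}$ over finer and finer partitions;
\item every symmetric L\'evy white noise, which is the sum of a Gaussian part and a series $\sum_j\pm a_j\delta_{t_j}$ with independent random signs and $\sum_ja_j^2<\infty$ almost surely.
\end{itemize}
By Theorem~\ref{thmain}, it remains to estimate $K_m$, which is a deterministic problem.

\subsection{Finitely Smoothing Operators}
Let $\Omega=(0,1)^d$ and $a>0$. We assume that $C_c^\infty(\Omega)\subset\mathcal{R}(T)\subset H^a(\Omega)$ and
\begin{equation}\label{smooth}
\|Tx\|_{H^a(\Omega)}\le C\|x\|\quad(x\in X),\qquad\|T^{-1}v\|\le C\|v\|_{H^a(\mathbb{R}^d)}\quad(v\in C_c^\infty(\Omega)).
\end{equation}
Examples are repeated integration, the inverse of the Dirichlet Laplacian, and periodic convolutions with symbol of size $(1+|k|)^{-a}$. Nothing is assumed about the singular vectors. By interpolation, $\mathcal{R}((TT^\ast)^{\nu/2})$, which is the dual of $Z$, embeds into $H^{\nu a}(\Omega)$. So point noise is defined if $\nu a>d/2$.

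An element $e\in Z$ acts on test functions by $\langle e,v\rangle=\langle T^\ast e,T^{-1}v\rangle$. We take for $\DD$ the set of all $e\in Z$ whose support in $\Omega$ lies in some hyperplane. Apart from point masses, this allows errors along whole lines of an image. Put
\[
\theta:=\min\{a,1\},\qquad b:=a+\frac d2+\frac{ad}{2\theta}.
\]

\begin{proposition}\label{propmild}
If \eqref{smooth} holds, then $K_m\le Cm^b$ for all $m\ge1$.
\end{proposition}
\begin{proof}
The argument is an uncertainty principle: we test the noise with a function that lives in the holes of its support. Let $e$ be supported in $m$ hyperplanes, let $\alpha\in(0,1]$, and put $u=(I-F_\alpha)e$. Then $\|T^{-1}u\|\le\alpha^{-1/2}\|u\|$, and so
\begin{equation}\label{bern}
\|u\|_{H^a}\le C\alpha^{-1/2}\|u\| .
\end{equation}
Partition $\Omega$ into cubes $Q$ of side $h$. Let $u_Q$ be the mean of $u$ over $Q$, and let $\bar u$ be the step function with these values. The Poincar\'e inequality in $H^\theta$, interpolation and \eqref{bern} give
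\[
\|u-\bar u\|\le Ch^\theta\|u\|_{H^\theta}\le C\big(h\alpha^{-1/(2a)}\big)^\theta\|u\| .
\]
The $\rho h$-neighbourhood of a hyperplane meets $Q$ in a set of volume at most $C\rho h^d$. Hence, with $\rho=c/m$, each $Q$ contains a ball of radius $\rho h$ which avoids all $m$ hyperplanes. Let $\phi_Q$ be a translated and dilated copy of a fixed bump function, supported in this ball and scaled so that $\int\phi_Q=h^d$. The function $v=\sum_Qu_Q\phi_Q$ satisfies
\begin{equation}\label{test}
\langle e,v\rangle=0,\qquad\|v\|\le C\rho^{-d/2}\|u\|,\qquad\|v\|_{H^a(\mathbb{R}^d)}\le C\rho^{-d/2}(\rho h)^{-a}\|u\| .
\end{equation}
For integer orders, the last bound follows from the disjointness of the supports, and for other orders by interpolation. Moreover, $\langle\bar u,v\rangle=\|\bar u\|^2$.

We choose $h$, with $1/h$ an integer, comparable to a sufficiently small multiple of $\rho^{d/(2\theta)}\alpha^{1/(2a)}$. Then
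\begin{equation}\label{pair}
\langle u,v\rangle\ge\|u\|^2-\|u-\bar u\|^2-\|u-\bar u\|\|v\|\ge\tfrac12\|u\|^2 .
\end{equation}
On the other hand, \eqref{test} and \eqref{smooth} give
\[
\langle u,v\rangle=-\langle F_\alpha e,v\rangle\le\|T^\ast F_\alpha e\|\|T^{-1}v\|\le Cm^b\alpha^{-1/2}\|T^\ast F_\alpha e\|\|u\| .
\]
Since $\alpha^{-1}\|T^\ast F_\alpha e\|\le2U(\alpha,F_\alpha e)$, we conclude that
\[
U(\alpha,u)\le\alpha^{-1/2}\|u\|\le Cm^bU(\alpha,F_\alpha e),
\]
which implies \eqref{noise} with $K\le Cm^b$.
\end{proof}

\begin{theorem}\label{thmild}
Let $T$ satisfy \eqref{smooth}. Then Theorem~\ref{thmain} applies to every $\DD$-noise, and in particular to every point noise if $\nu a>d/2$. For all $t>0$,
\[
\PP(\Gamma>t)\le C\exp\big(-ct^{1/(b+1)}\big),
\]
with constants independent of $x^\dagger$ and of the noise.

Suppose further that $a>d/2$, that $\alpha_\ast$ is chosen by the quasi-optimality rule, and that \eqref{reg} holds. If $e$ is a Gaussian white noise, or a sum \eqref{point} whose coefficients have finite variances, then
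\[
\EE\|x^\delta_{\alpha_\ast}-x^\dagger\|^2\le C\inf_{\alpha\in(0,1]}\EE\|x^\delta_\alpha-x^\dagger\|^2,
\]
where $C$ depends only on $T$ and $C_\dagger$.
\end{theorem}
\begin{proof}
The tail bound follows from \eqref{tail} and Proposition~\ref{propmild}. It implies $\EE\Gamma^4\le C$. Gaussian vectors and random sign sums in a Hilbert space satisfy $\EE U^4\le3(\EE U^2)^2$. For these, \eqref{oracle} and the Cauchy-Schwarz inequality give, for every $\alpha$,
\[
\EE\|x^\delta_{\alpha_\ast}-x^\dagger\|^2\le C\big(B^2(\alpha)+\EE U^2(\alpha,e)\big)=C\,\EE\|x^\delta_\alpha-x^\dagger\|^2 .
\]
For \eqref{point}, we apply this conditionally on the $|\zeta_j|$ and take expectations.
\end{proof}

As an example, consider standard Gaussian white noise multiplied by $\sigma\le1$, with $\nu a>d/2$. The eigenvalues of $TT^\ast$ are of order $i^{-2a/d}$, so $\EE U^2(\alpha,e)\le C\sigma^2\alpha^{-1-d/(2a)}$. Under \eqref{source} and \eqref{reg}, all three rules thus attain the order $\sigma^{\frac{2\mu}{2\mu+2p+1}}$ with $p=d/(4a)$. Bounds in terms of $\eta$ do not reach this endpoint, at which $\eta$ is infinite.

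\subsection{Sampled Data}
We now suppose that $Tx^\dagger$ is measured only at the midpoints $t_j$ of the $N^d$ cells $Q_j$ of a uniform partition of the cube. Let $I_Nf$ be the step function with the values $f(t_j)$, and regard $T_N:=I_NT$ as a map onto the space of such step functions. The data are
\[
y^\delta=T_Nx^\dagger+\sum_j\zeta_j1_{Q_j}.
\]
In this subsection, all quantities are formed with $T_N$ in place of $T$. As usual for matrices, the parameter is bounded away from zero. We fix $\varepsilon\in(0,1)$ and restrict $\alpha$ throughout to
\[
J=[\alpha_0,1],\qquad\alpha_0=N^{-2a(1-\varepsilon)} .
\]

\begin{theorem}\label{thsample}
Let $T$ satisfy \eqref{smooth} with $a>d/2$, and let the $\zeta_j$ be independent and symmetric. Then, with $\varepsilon'=\varepsilon\theta/(\theta+d)$,
\[
\PP(\Gamma>t)\le C\exp\big(-c\min\{t^{1/(b+1)},N^{\varepsilon'}\}\big),
\]
with constants independent of $N$, $x^\dagger$ and the noise. If \eqref{reg} holds for $T_N$ on $J$, then so does \eqref{oracle}.
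\end{theorem}
\begin{proof}
Let $\DD=\{1_{Q_j}\}$. We first show that $K_m\le Cm^b$ for $m\le cN^{\varepsilon'}$, with $c$ small. The Sobolev embedding on each cell gives $\|f-I_Nf\|\le C(N^{-\theta}\|f\|_{H^\theta}+N^{-a}\|f\|_{H^a})$. By interpolation,
\begin{equation}\label{sampling}
\|f-I_Nf\|\le C(Nl)^{-\theta}\big(\|f\|+l^a\|f\|_{H^a}\big),\qquad 1/N\le l\le1 .
\end{equation}
Let $e$ have at most $m$ nonzero values, and let $\alpha\in J$. Then $u_N:=(I-F_\alpha)e$ equals $I_Nu$ for some $u=Tx$ with $\|x\|\le\alpha^{-1/2}\|u_N\|$. By \eqref{sampling} with $l=\alpha^{1/(2a)}$,
\[
\|u-u_N\|\le CN^{-\varepsilon\theta}(\|u\|+\|u_N\|).
\]
Thus $\|u\|$ and $\|u_N\|$ are comparable, and $u$ satisfies \eqref{bern}. Construct $v$ from $u$ as in Proposition~\ref{propmild}, avoiding the $m$ grid points at which $e\ne0$. From \eqref{test}, \eqref{pair} and \eqref{sampling} with $l=\rho h$, we obtain
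\[
\langle u_N,I_Nv\rangle\ge\big(\tfrac12-CN^{-\varepsilon\theta}\rho^{-\theta-d}\big)\|u\|^2\ge\tfrac14\|u\|^2 .
\]
Since $\langle e,I_Nv\rangle=0$ and $I_Nv=T_NT^{-1}v$, the left-hand side is at most $\|T_N^\ast F_\alpha e\|\|T^{-1}v\|$. This gives $K_m\le Cm^b$ as before.

The proof of Proposition~\ref{proplevel} applies on $J$ with two adjustments. First, if $\tau<B$ throughout $J$, we take $\beta=\alpha_0$. Then $r\ge\tau(\beta)$, and Step~2 covers all parameters. Second, in Step~3 we use \eqref{Gk} and \eqref{Hk} only at parameters in $J$. Only $k=m$ and indices with $\ell_k\le\log_2(1/\alpha_0)$ are then needed. Hence the bound $K_j\le A^j$ is only used for $j\le\max\{M,D\log_2\log_2(1/\alpha_0)\}$, and it is available if $M\le cN^{\varepsilon'}$ and $N$ is large. For bounded $N$, the claimed tail bound is trivial. Finally, $\alpha_\ast$ exists by compactness, and \eqref{split} yields both assertions as in Theorem~\ref{thmain}.
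\end{proof}

\subsection{Severely Ill-Posed Problems}
Let $\Omega=\mathbb{T}^d$. Let $\varphi:[0,\infty)\to[0,\infty)$ be concave and continuously differentiable, with $\varphi(0)=0$ and $\varphi(R)\to\infty$ as $R\to\infty$. In terms of Fourier coefficients, put
\[
\|f\|_t^2:=\sum_{k\in\mathbb{Z}^d}\ee^{t\varphi(|k|)}|\hat f_k|^2 .
\]
We assume that
\begin{equation}\label{range}
\mathcal{R}(T)=\{f:\|f\|_1<\infty\},\qquad\sum_k\ee^{-\nu\varphi(|k|)}<\infty .
\end{equation}
By the closed graph theorem, duality and interpolation, the norms $\|(TT^\ast)^{-t/2}f\|$ and $\|f\|_t$ are equivalent for $|t|\le1$. The second condition therefore ensures that point noise is defined. The case $\varphi(R)=sR$ contains the Poisson kernel, that is, the problem of harmonic continuation. However, $T$ itself need not be a convolution.

The range may now contain no function with small support. In place of the test functions used above, we need a weighted inequality of the kind known from Tur\'an's power sum method \cite{Tur,Naz}. We prove it by the classical device of dividing by a Blaschke product.

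\begin{lemma}\label{lemturan}
Let $f$ be a combination of $m$ point masses, $R\ge0$ and $0<s'\le s$. Then
\[
\sum_{|k|<R}\ee^{-s'(R-|k|)}|\hat f_k|^2\le\ee^{2s}\Big[\ee^{s/2}\Big(1+\frac{2\sqrt d\,s}{s'}\Big)\Big]^{2m}\sum_{|k|\ge R}\ee^{-s(|k|-R)}|\hat f_k|^2\cdot2d .
\]
\end{lemma}
\begin{proof}
The lattice is covered by the $2d$ cones $\{k:k\cdot\mathbf{n}=|k|_\infty\}$, where $\mathbf{n}$ is a signed coordinate vector. Each cone is a disjoint union of half-lines in the direction $\mathbf{n}$. Along these, $|k|$ increases by an amount between $1/\sqrt d$ and $1$ per step. It suffices to prove the inequality on one half-line which meets $\{|k|<R\}$, without the factor $2d$.

Let $k^\ast$ be its first point with $|k^\ast|\ge R$. For $j\in\mathbb{Z}$, we can write
\[
f_j:=\hat f_{k^\ast+j\mathbf{n}}=\sum_{l=1}^mc_lz_l^{-j},\qquad|z_l|=1 .
\]
Put $\rho_1=\ee^{-s/2}$ and $\rho_2=\ee^{s'/(2\sqrt d)}$. On the half-line, the left-hand sum is at most $\ee^{s}\sum_{j\ge1}\rho_2^{-2j}|f_{-j}|^2$, and the right-hand sum is at least $\ee^{-s}\sum_{j\ge0}\rho_1^{2j}|f_j|^2$. By Parseval's identity, these two series are the mean squares of
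\[
g(z)=\sum_{l=1}^m\frac{c_l}{1-z/z_l}
\]
over the circles $|z|=\rho_2$ and $|z|=\rho_1$, respectively. Let
\[
\chi(z)=\prod_{l=1}^m\frac{z-\rho_1^2z_l}{\rho_1(z-z_l)} .
\]
Then $|\chi|=1$ on $|z|=\rho_1$, and $g/\chi$ is holomorphic in $|z|>\rho_1^2$, including infinity. So the mean square of $g/\chi$ over $|z|=\rho_2$ is at most that of $g$ over $|z|=\rho_1$. On $|z|=\rho_2$, each factor of $\chi$ has modulus at most
\[
\frac1{\rho_1}\Big(1+\frac{1-\rho_1^2}{\rho_2-1}\Big)\le\ee^{s/2}\Big(1+\frac{2\sqrt d\,s}{s'}\Big),
\]
and the claim follows.
\end{proof}

\begin{theorem}\label{thsevere}
Let $T$ satisfy \eqref{range}. Then the point masses satisfy $K_m\le A^m$ for some $A$. Hence Theorem~\ref{thmain} applies to every point noise, and
\[
\PP(\Gamma>t)\le Ct^{-c}\qquad\text{for all }t>0,
\]
with constants independent of $x^\dagger$ and of the noise.
\end{theorem}
\begin{proof}
Let $e$ be a combination of $m$ point masses. For $\gamma\in(0,1]$, define $R$ by $\gamma=\ee^{-\varphi(R)}$, and let $\Pi$ be the projection onto the frequencies $|k|\ge R$. With $s=\varphi'(R)\in(0,\varphi'(0)]$, concavity gives $\varphi(|k|)-\varphi(R)\le s(|k|-R)$ for all $k$. Lemma~\ref{lemturan} with $s'=s/2$ therefore yields
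\begin{equation}\label{fourier}
\|(I-\Pi)e\|_{1/2}\le A_0^m\gamma^{-3/4}\|\Pi e\|_{-1},
\end{equation}
with $A_0\ge1$ independent of $\gamma$ and $m$.

It remains to pass from $\Pi$ to the spectral family of $TT^\ast$. Put $u=(I-F_\alpha)e$ and $v=F_\alpha e$. Directly from the definitions,
\[
\|\Pi u\|_{-1}\le\gamma\|u\|_1,\qquad\|\Pi u\|_{1/2}\le\gamma^{1/4}\|u\|_1,\qquad\|(I-\Pi)v\|_{1/2}\le\gamma^{-3/4}\|v\|_{-1}.
\]
The equivalence of norms gives $\|u\|_1\le C\alpha^{-1/4}\|u\|_{1/2}$. Writing $u=(I-\Pi)e-(I-\Pi)v+\Pi u$ and using \eqref{fourier}, we find a constant $C_1\ge1$ such that
\[
\|u\|_1\le C_1A_0^m\,\alpha^{-1/4}\big(\gamma^{1/4}\|u\|_1+\gamma^{-3/4}\|v\|_{-1}\big).
\]
For $\gamma=\alpha(2C_1A_0^m)^{-4}$, this implies $\|u\|_1\le(2C_1A_0^m)^4\alpha^{-1}\|v\|_{-1}$. Moreover, $U(\alpha,u)\le\|T^{-1}u\|\le C\|u\|_1$ and $\alpha^{-1}\|v\|_{-1}\le CU(\alpha,v)$. Hence $K_m\le A^m$, and the tail bound follows from \eqref{tail}.
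\end{proof}

The next result includes the model in which the noise condition fails almost surely by \cite[Theorem~3]{KPP}.

\begin{corollary}\label{corKPP}
Let $\nu>0$, and let $TT^\ast$ have eigenvalues $\lambda_i\asymp\ee^{-si/2}$, $s>0$, with orthonormal eigenvectors $u_i$. Let $e=\sigma\sum_i\sigma_i\xi_iu_i$, where the $\xi_i$ are independent standard Gaussian variables and $\sigma_i\asymp i^{-\vartheta}$ for some $\vartheta\in\mathbb{R}$. Then the conclusions of Theorem~\ref{thmain} hold, and $\PP(\Gamma>t)\le Ct^{-c}$ uniformly in $\sigma>0$.
\end{corollary}
\begin{proof}
Identify $(u_i)$ with the real Fourier basis of $L^2(\mathbb{T})$. Then \eqref{range} holds with $\varphi(R)=sR$. Moreover, $e$ is a $\DD$-noise for $\DD=\{\Lambda\delta_t\}$, where $\Lambda u_i=\sigma_iu_i$. Up to constants, $\Lambda$ inserts the weight $(1+|k|)^{-2\vartheta}$ into the sums on both sides of \eqref{fourier}. The ratio of this weight to $(1+R)^{-2\vartheta}$, and the reciprocal ratio, are at most $C\ee^{s||k|-R|/4}$. So Lemma~\ref{lemturan} with the rates $s/4$ and $2s$ gives \eqref{fourier} for this $\DD$. The rest of the previous proof is unchanged.
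\end{proof}

\subsection{Lower Bounds for the Quasi-Optimality Rule}
Let $(\nu,\kappa)=(1,2)$ and $X=Y=L^2(\mathbb{T})$. Let $T$ be the convolution with symbol $\lambda_{|k|}^{1/2}$, where $1=\lambda_0>\lambda_1>\dots$ is summable. We take $x^\dagger\equiv1$. Then $B(\alpha)=\alpha/(1+\alpha)$ and $\psi(\alpha,y)=\alpha/(1+\alpha)^2$, so that \eqref{reg} holds.

\begin{lemma}\label{lemlower}
Let $n\ge1$ and $\lambda=\lambda_n$. Write $e=u+w$, where $u$ is the part of $e$ at the frequencies $\pm n$. Suppose that
\[
\|u\|=L^2\lambda^{3/2},\qquad16<L\le1/\lambda,\qquad U(\lambda,w)\le\lambda/L^2 .
\]
Then every minimiser $\alpha_\ast$ satisfies $\|x^\delta_{\alpha_\ast}-x^\dagger\|\ge\frac L6\,r(e)$.
\end{lemma}
\begin{proof}
We have $U(\alpha,u)=L^2\lambda^2/(\lambda+\alpha)$ and $\psi(\alpha,u)=\alpha L^2\lambda^2/(\lambda+\alpha)^2$. Taking $\alpha=L\lambda$ shows that $r(e)\le3L\lambda$.

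At $\alpha=\lambda/L^2$, we have $U(\alpha,w)\le L^2U(\lambda,w)\le\lambda$, and hence $\psi(\alpha,y^\delta)\le3\lambda$. For $\alpha\ge\lambda$, the orthogonality of $y$ and $u$ gives
\[
\psi(\alpha,y^\delta)\ge\max\Big\{\frac\alpha4,\frac{L^2\lambda^2}{4\alpha}\Big\}-\lambda\ge\frac{L\lambda}4-\lambda>3\lambda .
\]
Thus $\alpha_\ast<\lambda$. The part of the error at the frequencies $\pm n$ then has norm $U(\alpha_\ast,u)\ge L^2\lambda/2$.
\end{proof}

Let $\Phi(t)$ be the supremum, over all point noises, of the probability that no minimiser satisfies $\|x^\delta_{\alpha_\ast}-x^\dagger\|\le t\,r(e)$.

\begin{theorem}\label{thlower}
For all sufficiently large $t$, the following holds.
\begin{itemize}
\item[(a)] If $\lambda_k=(1+k)^{-2a}$ with $a>\frac12$, then $\exp(-Ct^{8/a})\le\Phi(t)\le C\exp(-ct^{1/(b+1)})$.
\item[(b)] If $\lambda_k=\ee^{-sk}$ with $s>0$, then $c\,t^{-(8\log2)/s}\le\Phi(t)\le Ct^{-c}$.
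\item[(c)] If $\lambda_{k+1}/\lambda_k\to0$, then $\Phi(t)=1$. This remains true if the supremum is taken only over multiples of standard Gaussian white noise.
\end{itemize}
\end{theorem}
\begin{proof}
The upper bounds follow from Theorems~\ref{thmild} and~\ref{thsevere}. For the lower bounds, suppose that $\hat e_n\ne0$ and $|\hat e_k|\le|\hat e_n|$ for all $k$. In the notation of Lemma~\ref{lemlower},
\[
U^2(\lambda,w)\le\Theta\frac{\|u\|^2}{\lambda},\qquad\Theta:=\sum_{k\ge0,\ k\ne n,\ \hat e_k\ne0}\min\Big\{\frac{\lambda_k}{\lambda_n},\frac{\lambda_n}{\lambda_k}\Big\}.
\]
So the lemma applies to a suitable multiple of $e$ with $L=\min\{\Theta^{-1/8},1/\lambda_n\}$, provided that $L>16$. Below, the $\xi_l$ are independent random signs.

(a) Take a multiple of $\sum_{l=1}^{n^2}\xi_l\cos(2\pi l/n)\,\delta_{l/n^2}$, with $n\ge3$. With probability $2^{-n^2}$, all signs are positive. The Fourier coefficients are then equal for $k\equiv\pm n$ modulo $n^2$ and vanish otherwise. Hence $\Theta\le Cn^{-2a}$ and $L\ge cn^{a/4}$. Choose $n=\lceil Ct^{4/a}\rceil$.

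(b) Take a multiple of $\sum_{l=1}^{2n}\xi_l\,\delta_{l/(2n)}$. With probability $4^{-n}$, we have $\xi_l=(-1)^l$ for all $l$. The Fourier coefficients are then equal at the odd multiples of $n$ and vanish otherwise. Hence $\Theta\le C\ee^{-2sn}$ and $L\ge c\,\ee^{sn/4}$. Choose $n=\lceil\frac4s\log t+C\rceil$.

(c) Let $\Theta_n$ be the above sum over all $k\ge0$ with $k\ne n$. By assumption, $\Theta_n\to0$. Choose $L_n\to\infty$ so slowly that $L_n^8\Theta_n\to0$ and $L_n^2\lambda_n\to0$. Let $e$ be standard Gaussian white noise multiplied by $L_n^2\lambda_n^{3/2}$, and define $L$ by $\|u\|=L^2\lambda_n^{3/2}$. Then $L/L_n$ is almost surely positive, and its law does not depend on $n$. Moreover, $\EE U^2(\lambda_n,w)\le2L_n^4\lambda_n^2\Theta_n$. Therefore, with probability tending to one, the assumptions of Lemma~\ref{lemlower} hold and $L>6t$.
\end{proof}

By (b), the expected error ratio is unbounded over point noises when $s>8\log2$, although the ratio is uniformly bounded in probability. Part (c) includes the backward heat equation. It is consistent with the experiments of Raus and H\"amarik \cite{RH}, in which the quasi-optimality rule failed only on the test problem with extremely large ratios of consecutive eigenvalues.

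\section{Conclusion}
For noise composed of independent symmetric errors, the noise condition only has to be checked on combinations of $m$ elementary errors. If its constant grows at most exponentially in $m$, then the quasi-optimality rule and the modified heuristic discrepancy and Hanke-Raus rules converge in probability. For regular solutions, they also satisfy an oracle inequality which is uniform in the noise distribution. We verified this growth bound for pointwise errors in finitely smoothing problems and in a class of periodic, severely ill-posed ones. For the quasi-optimality rule on the circle, polynomial, exponential and super-exponential decay of the singular values lead to stretched exponential tails, polynomial tails and failure, respectively.

The oracle inequalities retain the regularity condition of the deterministic theory, and for sampled data it is assumed for the discretised operator. The exponents in the upper and lower bounds of Theorem~\ref{thlower} do not match. Errors which are neither symmetric nor subgaussian, such as Poisson counts, are not covered.

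\end{document}
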